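# Computational Limits of Efficient Estimation in the Scaled Partial Envelope Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scaled partial envelope model improves on least squares by estimating a scale for each of the $r$ responses. We ask whether this improvement can be obtained in polynomial time. We assume normal errors, a replicated factorial design, and a sample size that is a sufficiently high power of $r$. Let $p_1$ be the number of predictors of interest and $u_1$ the envelope dimension. When $u_1=p_1$ and the parameters, including the scales, satisfy polynomial conditioning bounds, two linear solves give an efficient estimator. When $u_1>p_1\ge3$ or $(p_1,u_1)=(2,3)$, we construct parameter classes with uniformly well-conditioned covariance matrices on which the likelihood estimator of one coefficient has at most about $1/r$ of the risk of least squares. Unless NP = RP, no polynomial-time estimator reduces the maximum risk of least squares for that coefficient by any constant factor on these classes. For the same dimensions, deciding whether the model holds is NP-hard.

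*Key words and phrases:* Computational complexity; Dimension reduction; Partial envelope model; Scaled envelope model; Total positivity.

## 1. Introduction

Consider the multivariate linear regression

$$Y=\alpha+\beta_1X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma), \tag{1.1}$$

with response $Y\in\mathbb R^r$, predictors of interest $X_1\in\mathbb R^{p_1}$ and covariates $X_2\in\mathbb R^{p-p_1}$. Envelope methods estimate $\beta_1$ by discarding variation in $Y$ that carries no information about it.

Response envelopes are due to Cook, Li and Chiaromonte (2010), and partial envelopes to Su and Cook (2011). Both depend on the units of the responses. Cook and Su (2013, 2016) removed this dependence, for response and predictor envelopes, by treating the scales as parameters. Zhang, Huang and Zhu (2020) combined scaling with partial envelopes. They derived the asymptotic covariance matrix of the global maximizer of the likelihood, which never exceeds that of least squares.

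With known scales, a population envelope is a Krylov subspace and can be found by linear algebra (Cook, Helland and Su, 2013). There are also sequential algorithms that are $\sqrt n$-consistent (Cook and Zhang, 2016). With unknown scales, the model is fitted by local optimization, and we know of no guarantee that the right scales are found. This suggests a question: **is the efficiency gain of the scaled partial envelope available to any estimator that runs in polynomial time?**

The answer changes when $u_1$ passes $p_1$. For $u_1=p_1$, the whole gain is available under polynomial conditioning bounds. For $u_1>p_1\ge 3$, and for $(p_1,u_1)=(2,3)$, the whole gain in a coefficient can be out of reach unless NP = RP. This negative result is a worst-case statement. It covers every polynomial-time estimator, whether or not it uses the likelihood or returns a point of the model.

Hardness of an optimization problem, such as that proved for Grassmannians by Lai, Lim and Ye (2024), does not give such a conclusion, because another estimator might work. Lower bounds for all fast estimators usually rest on cryptographic or average-case assumptions (Decatur, Goldreich and Ron, 2000; Berthet and Rigollet, 2013). Zhang, Wainwright and Jordan (2014) used a worst-case assumption in sparse regression, for estimators required to have sparse output.

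The closest work in method is Blanc et al. (2025), who obtained unrestricted lower bounds from NP-hardness for specially constructed classes in PAC learning. We use their idea that the data reveal a problem instance while the target encodes its solution. Our contribution is to realize this inside an existing Gaussian model, with the exact constant of least squares. The main step is a rigidity lemma, which forces the scales of every well-fitting model to spell out the solution.

Section 2 sets out the model. Sections 3 and 4 treat $u_1=p_1$ and $u_1>p_1$. Section 5 concerns the selection of $u_1$, and Section 6 contains concluding remarks. All proofs are in the Supplementary Materials below.

## 2. Scaled partial envelope model

### 2.1 Review of the model

The model of dimension $u_1$ states that

$$\beta_1=\Lambda\Gamma\eta,\qquad \Sigma=\Lambda(\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T)\Lambda .$$

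Here $\Lambda=\mathrm{diag}(1,\lambda_2,\dots,\lambda_r)>0$, the matrix $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u_1$ columns, and $\Omega,\Omega_0>0$. Let $\mathcal M_{u_1}$ be the set of such pairs $\xi=(\beta_1,\Sigma)$, which we identify with $\{\mathrm{vec}(\beta_1)^T,\mathrm{vech}(\Sigma)^T\}^T$.

Put $D=\Lambda^{-2}$ and $\mathcal S=\mathrm{span}(\Lambda\Gamma)$. Then $\xi\in\mathcal M_{u_1}$ if and only if there are a positive diagonal $D$ and a subspace $\mathcal S$ with

$$\dim\mathcal S=u_1,\qquad \mathrm{span}(\beta_1)\subseteq\mathcal S,\qquad \Sigma D\mathcal S=\mathcal S. \tag{2.1}$$

Let $J$ be the Fisher information for $\xi$ in (1.1), and let $H$ be the gradient of $\xi$ with respect to the envelope parameters. The asymptotic covariance matrix in Proposition 2 of Zhang, Huang and Zhu (2020) is

$$V=H(H^TJH)^\dagger H^T .$$

Thus $VJ$ is the $J$-orthogonal projection onto $\mathrm{span}(H)$, the set of velocities of $\xi$ along smooth parameter curves.

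### 2.2 Sampling scheme and estimators

The integers $p,p_1,u_1,k$ are fixed and $r\to\infty$. The design is the full factorial $\{-1,1\}^p$ replicated $r^k$ times, so $n=2^pr^k$. The unrestricted maximum likelihood estimator is $\tilde\xi=(\tilde\beta_1,\tilde\Sigma)$, where $\tilde\beta_1$ is the least squares estimator. Norms are Euclidean or Frobenius.

A *likelihood estimator* is a point of $\mathcal M_{u_1}$ whose log-likelihood, maximized over $\alpha$ and $\beta_2$, is within one of the supremum over $\mathcal M_{u_1}$. This includes the maximum likelihood estimator whenever it exists. No bound is imposed on the fitted scales.

A *polynomial-time estimator* is a randomized algorithm that reads the data to polynomially many binary digits and stops in time polynomial in $n$.

## 3. An efficient estimator when $u_1=p_1$

If $\beta_1$ has rank $u_1=p_1$, then (2.1) says that, for some $p_1\times p_1$ matrix $M$,

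$$F(\xi,\zeta):=\Sigma D\beta_1-\beta_1M=0,\qquad \zeta=(d_2,\dots,d_r,M),\quad d_1=1 .$$

This equation is affine in $\zeta$. Write $F_\xi,F_\zeta$ for the partial derivatives, and let $\tilde J$ be $J$ evaluated at $\tilde\xi$. Define $\hat\xi$ in two steps.

1. Choose $\check\zeta$ to minimize $\|F(\tilde\xi,\zeta')\|$ over $\zeta'$.
2. Choose $(\hat\xi,\hat\zeta)$ to minimize $(\xi'-\tilde\xi)^T\tilde J(\xi'-\tilde\xi)$ over $(\xi',\zeta')$, subject to $F(\tilde\xi,\zeta')+F_\xi(\tilde\xi,\check\zeta)(\xi'-\tilde\xi)=0$.

Each step solves a linear system. If either system is singular, set $\hat\xi=\tilde\xi$.

**Proposition 1.** *Let $u_1=p_1$, $c_0>0$ and $\xi\in\mathcal M_{u_1}$. Suppose that the singular values of $\beta_1$, $\Sigma$ and $D$ lie in $[r^{-c_0},r^{c_0}]$, and that the least singular value of $F_\zeta$ is at least $r^{-c_0}$. There is a constant $C=C(c_0)$ such that, for $k>2C$ and large $r$,*

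$$\|\hat\xi-\xi-VJ(\tilde\xi-\xi)\|\le r^C/n$$

*with probability at least $1-e^{-r}$. After truncation to $[-2r^{c_0},2r^{c_0}]$, each entry of $\hat\beta_1$ has mean squared error $\{V_{jj}+o(1)\}/n$, uniformly over these parameters, where $V_{jj}$ is the corresponding diagonal entry of $V$.*

**Remark 1.** The condition on $F_\zeta$ is a quantitative form of identifiability of the scales. The second step is a classical linearized minimum distance correction (Ferguson, 1958; Shapiro, 1986). What is special to $u_1=p_1$ is that a linear equation supplies the starting value.

## 4. Computational properties when $u_1>p_1$

Let $\theta$ be the $(1,1)$ entry of $\beta_1$. For a parameter class $\Theta_r$, put

$$\mathcal R_r(\hat\theta)=\sup_{\xi\in\Theta_r}nE_\xi(\hat\theta-\theta)^2 .$$

**Proposition 2.** *Suppose that*

$$u_1>p_1\ge3\quad\text{or}\quad(p_1,u_1)=(2,3). \tag{4.1}$$

*There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$ there are classes $\Theta_r\subset\mathcal M_{u_1}$, defined for large $r$, on which $\beta_1$ has rank $p_1$, the eigenvalues of $\Sigma$ lie in $[1/3,3]$, and (2.1) holds with scales in $[2^{-1/2},2^{1/2}]$. On these classes:*

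*(i) least squares has $nE_\xi(\tilde\theta-\theta)^2\to1$ uniformly;*

*(ii) every likelihood estimator of $\theta$, truncated to $[-1,1]$, has $\mathcal R_r\le1/r$ for large $r$;*

*(iii) unless NP = RP, every polynomial-time estimator has $\limsup_{r\to\infty}\mathcal R_r\ge1$.*

Unless NP = RP, least squares is therefore asymptotically minimax on $\Theta_r$ among polynomial-time estimators, although likelihood improves on it by an unbounded factor.

**Remark 2.** The difficulty lies in finding the scales. Given the true scales, an explicit linear function of $\tilde\Sigma$ estimates $\theta$ with the accuracy in (ii). The difficulty is not caused by a lack of identifiability either. For $(p_1,u_1)=(2,3)$, the likelihood estimator of $\Lambda$ is uniformly consistent on $\Theta_r$.

**Remark 3.** The gain in (ii) is the gain described by $V$. The classes consist of $n^{-1/2}$-perturbations, up to a fixed power of $r$, of model points at which the entry of $V$ for $\theta$ is at most $r^{-2}$.

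## 5. Selection of the partial envelope dimension $u_1$

Likelihood ratio tests, AIC and BIC all need the supremum of the likelihood over $\mathcal M_{u_1}$.

**Proposition 3.** *Assume (4.1). There is an absolute constant $c_1$ such that the following statements hold, even when the eigenvalues of the covariance matrix lie in $[1/3,3]$.*

*(i) Given a rational $\xi$, it is NP-hard to distinguish $\xi\in\mathcal M_{u_1}$ from $\mathrm{dist}(\xi,\mathcal M_{u_1})\ge r^{-c_1}$.*

*(ii) Given $\tilde\xi$, it is NP-hard to compute $n^{-1}$ times the supremum of the log-likelihood over $\mathcal M_{u_1}$ to within $r^{-3c_1}$.*

*(iii) Unless NP = RP, for no fixed $k$ is there a polynomial-time test between the two cases in (i) with both error probabilities at most $1/3$.*

## 6. Concluding remarks

For $p_1\ge3$, efficient estimation is tractable at $u_1=p_1$ under the conditions of Proposition 1, and it is intractable in the worst case at every larger fixed dimension unless NP = RP.

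The hard classes depend on $n$, have polynomially weak signals, and concern one coefficient. The results do not say that local optimization fails on typical data. We have not settled the case $p_1=2$, $u_1\ge4$. For $p_1=1$, the parameter saving $p_1(r-u_1)-(r-1)$ is not positive, and we have not studied that case.

## Supplementary Materials

We write $\beta$ for $\beta_1$. The notation $O^*(x)$ denotes a quantity of norm at most $r^Cx$ for large $r$. The exponent $C$ depends on $c_0$ in S1 and is absolute elsewhere. In particular, it does not depend on $k$ or on the constant $a$ introduced in S2.

Normal and Wishart tail bounds, applied entry by entry, give

$$\tilde\xi-\xi=O^*(n^{-1/2})\quad\text{with probability at least }1-e^{-r}. \tag{S.1}$$

### S1. Proof of Proposition 1

We first show that $(F_\xi,F_\zeta)$ has a right inverse of norm $O^*(1)$. Given an $r\times p_1$ matrix $W$, put $U=D\beta$ and

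$$\dot M=-(U^T\beta)^{-1}U^TW,\qquad W_0=W+\beta\dot M,\qquad \dot\Sigma=W_0U^\dagger+(W_0U^\dagger)^T .$$

Then $U^TW_0=0$, and so $\dot\Sigma D\beta-\beta\dot M=W$, as required.

By the implicit function theorem, every vector in the kernel of $(F_\xi,F_\zeta)$ is the velocity of a curve in $\{F=0\}$. Gram–Schmidt turns this curve into a smooth curve of envelope parameters. Conversely, every parameter curve gives a kernel vector. The $\xi$-components of the kernel therefore form $\mathrm{span}(H)$.

On the kernel, $\|\dot\zeta\|=O^*(\|\dot\xi\|)$ by the assumption on $F_\zeta$. Hence $\|(\dot\xi,\dot\zeta)\|^2=O^*(\dot\xi^TJ\dot\xi)$ there. Together with the right inverse, this shows that the Lagrange matrix

$$\mathcal L=\begin{pmatrix}J&0&F_\xi^T\\0&0&F_\zeta^T\\F_\xi&F_\zeta&0\end{pmatrix}$$

has an inverse of norm $O^*(1)$.

Work on the event (S.1). The first step gives $\check\zeta-\zeta=O^*(n^{-1/2})$. By Taylor expansion, the true $(\xi,\zeta)$ satisfies the constraint of the second step up to $O^*(n^{-1})$. Thus $(\hat\xi-\xi,\hat\zeta-\zeta)$ and the multiplier solve a system with matrix $\mathcal L+O^*(n^{-1/2})$ and right side $(J(\tilde\xi-\xi),0,0)+O^*(n^{-1})$.

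The unperturbed system computes the $J$-orthogonal projection of $\tilde\xi-\xi$ onto $\mathrm{span}(H)$. This proves the expansion.

Finally, $nE\{(\tilde\xi-\xi)(\tilde\xi-\xi)^T\}=J^{-1}+O^*(n^{-1})$ and $VJV=V$. The exceptional event contributes $o(1)$, by truncation and the Cauchy–Schwarz inequality. Enlarging $C$ if necessary gives the mean squared error. ∎

### S2. Encoding a system of equations

Let $a$ be a sufficiently large absolute integer, and put

$$s=r^{-a},\qquad \kappa=s^2,\qquad k_0=12a .$$

For $k\ge k_0$ we have $n^{-1/2}\le s^6$.

Consider a system $Kz=c$ of $q$ equations in $z\in\{0,1\}^m$, where $r=m+q+u_1+6$. Call it *admissible* if its coefficients are integers of absolute value at most $r$, its equations sum to $0=0$, and it contains the equations $z_1=1$ and $z_2=0$.

Any Boolean circuit can be converted in polynomial time into an admissible system whose solutions correspond bijectively to its satisfying inputs. The equation $x+x'=2y+y'$ computes AND and XOR, the equation $x+y=1$ computes NOT, and one more equation sets the output to one. Add the variables $z_1,z_2$ with their equations, append the negative sum of all equations, and pad with copies of $0=0$. Padding reaches any sufficiently large $r$.

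**The core.** Split the first $m+q+9$ responses into blocks $\{1\},\mathcal I_1,\mathcal I_2,\mathcal I_3,\mathcal I_4$ of sizes $1,4,4,m,q$. Put

$$g_1=(1,1,-1,-1)^T,\qquad g_2=(1,-1,1,-1)^T,\qquad S=I+\tfrac14g_1g_1^T-\tfrac18g_2g_2^T .$$

Then $Sg_1=2g_1$, $Sg_2=g_2/2$ and $S\mathbf 1=\mathbf 1$. Listing vectors block by block, define

$$\begin{aligned}
b&=(0;\ 2g_1+g_2;\ 2g_1+g_2;\ \mathbf 1;\ 0),\\
y&=(0;\ g_1+2g_2;\ g_1+2g_2;\ \mathbf 1;\ 0),\\
f&=(\kappa;\ \mathbf 1;\ \kappa\mathbf 1;\ 0;\ \mathbf 1).
\end{aligned}$$

For the $j$th equation $K_jz=c_j$, define

$$A_j=\Big(0;\ -\frac{c_j}4g_1-\frac{K_j\mathbf 1-c_j}8g_2;\ 0;\ K_j^T;\ 0\Big).$$

Let $\epsilon_j$ be the coordinate vector of the $j$th response in $\mathcal I_4$, and set

$$\Sigma^0=\mathrm{bdiag}(1,S,S,I,I)+r^{-4}\sum_j(\epsilon_jA_j^T+A_j\epsilon_j^T).$$

The eigenvalues of $\Sigma^0$ lie in $[1/2-o(1),2+o(1)]$. Since $A_j^Ty=A_j^Tf=0$ and $\sum_jA_j=0$,

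$$\Sigma^0y=b,\qquad \Sigma^0f=f .$$

For $z\in\{0,1\}^m$, let $D(z)$ have diagonal entries $1/2+3z_i/2$ on $\mathcal I_3$ and $1$ elsewhere. Put

$$x(z)=D(z)b,\qquad w(z)=2\{x(z)-y\}.$$

The first entry of $w(z)$ is zero, and its $\mathcal I_3$ block is $3z-\mathbf 1$. Direct calculation gives

$$A_j^Tx(z)=\tfrac32(K_jz-c_j). \tag{S.2}$$

Write $b=b_++b_-$, where

$$b_+=(0;2g_1;2g_1;z;0),\qquad b_-=(0;g_2;g_2;\mathbf 1-z;0).$$

If $Kz=c$, then $A_j^TD(z)b_\pm=0$. Hence $b_+,b_-,f$ are eigenvectors of $\Sigma^0D(z)$ with eigenvalues $2,1/2,1$. So every solution gives a three-dimensional scaled envelope containing $b$ and $f$.

**The appended block.** If $p_1\ge3$, append $m_0=u_1-3$ responses. Set

$$\Psi=(4^{-(i-j)^2})_{i,j=1}^{m_0},\qquad v=(4^{-i^2})_{i=1}^{m_0}.$$

The eigenvalues of $\Psi$ lie in $[0.4,1.6]$. The matrix $(v,\Psi)$ is strictly totally positive, being a section of the Gaussian kernel. Let $W$ consist of its first $p_1-2$ columns.

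The *base point* of the system is

$$\xi^0=\big(s\,\mathrm{bdiag}\{(b,f),W\},\ \mathrm{bdiag}(\Sigma^0,\Psi)\big).$$

For $(p_1,u_1)=(2,3)$ nothing is appended. If the system has a solution, then $\xi^0\in\mathcal M_{u_1}$: take the sum of the core envelope and the whole appended coordinate space, with unit scales on the latter.

### S3. Rigidity

The next lemma is a stable converse to the construction. It places no bounds on the scaling, and $\Sigma'$ need not be symmetric.

**Lemma 1.** *Let $b',f',\Sigma'$ be within $\delta\le\kappa^2$ of $b,f,\Sigma^0$. Suppose that $b'$ and $f'$ lie in a three-dimensional subspace invariant under $T=\Sigma'D'$, where $D'$ is positive diagonal. Then the system has a solution $z$ such that, after multiplying $D'$ by a constant,*

$$D'=D(z)+O^*(\delta/\kappa),\qquad b'_1=\sum_i\Sigma'_{1i}w_i(z)+O^*(\kappa\delta+\delta^2/\kappa).$$

*Proof.* Put $y'=\Sigma'^{-1}b'=y+O^*(\delta)$ and $\bar f=\Sigma'^{-1}f'=f+O^*(\delta)$.

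*Step 1: a relation from signs.* The plane $\mathrm{span}(b',f')$ and its image under $T$ lie in one three-dimensional space, so they share a line. Hence

$$D'(\mu_1b'+\mu_2f')=\mu_1'y'+\mu_2'\bar f$$

for some nonzero vectors $\mu,\mu'$.

On $\mathcal I_2$, both $f'_i$ and $\bar f_i$ lie in $[\kappa/2,2\kappa]$. The ratios $\rho_i=b_i'/f_i'$ have signs $(+,+,-,-)$, and the ratios $\rho_i'=y_i'/\bar f_i$ have signs $(+,-,+,-)$. All of them have absolute value at least $1/(4\kappa)$. Since $D'>0$, the numbers $\mu_1\rho_i+\mu_2$ and $\mu_1'\rho_i'+\mu_2'$ have the same sign.

Suppose that $|\mu_1|>4\kappa|\mu_2|$. The affine function $\rho\mapsto\mu_1'\rho+\mu_2'$ then has one strict sign at $\rho_1'>0>\rho_2'$ and the opposite strict sign at $\rho_3'>0>\rho_4'$. Its value at zero would have both signs, which is impossible.

Thus $|\mu_1|\le4\kappa|\mu_2|$. The same argument, with the rows paired as $\{1,3\}$ and $\{2,4\}$, gives $|\mu_1'|\le4\kappa|\mu_2'|$. Any row of $\mathcal I_1$ now shows that $\mu_2\mu_2'>0$. After rescaling $D'$,

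$$D'(f'+tb')=\bar f+t'y',\qquad |t|,|t'|\le4\kappa. \tag{S.3}$$

Put $\epsilon=\delta+|t|+|t'|=O(\kappa)$. By (S.3), $d_i'=1+O^*(\epsilon)$ on $\mathcal I_1\cup\mathcal I_4$.

*Step 2: a three-term recurrence.* The four vectors $Tb',b',f',T^{-1}b'$ lie in the invariant subspace, so they are linearly dependent. With $x'=D'b'$,

$$\alpha_1\Sigma'x'+\alpha_2b'+\alpha_3f'+\alpha_4D'^{-1}y'=0 \tag{S.4}$$

for some unit vector $\alpha$.

Multiply (S.4) by $x'^T$. We have $x'^TD'^{-1}y'=b'^Ty'$ and $x'^T\Sigma'x'\ge\|x'\|^2/4$. Also $\|x'\|\ge1$, by the rows in $\mathcal I_1$. Hence $\alpha_1x'=O^*(1)$.

On $\mathcal I_4$ we have $x'=O^*(\delta)$. The rows of (S.4) in $\mathcal I_1$ therefore give

$$(4\alpha_1+2\alpha_2+\alpha_4)g_1+(\tfrac12\alpha_1+\alpha_2+2\alpha_4)g_2+\alpha_3\mathbf 1=O^*(\epsilon).$$

The three vectors on the left are orthogonal. After renormalizing so that $\alpha_1=1$,

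$$\alpha=(1,-\tfrac52,0,1)+O^*(\epsilon),\qquad x'=O^*(1).$$

*Step 3: the scales solve the system.* For $i\in\mathcal I_3$ we now have $d_i'=O^*(1)$. Multiplying row $i$ of (S.4) by $d_i'$ gives

$$(d_i'-2)(d_i'-\tfrac12)=O^*(\epsilon).$$

So there is $z\in\{0,1\}^m$ with $x'=x(z)+O^*(\epsilon)$ on $\mathcal I_1\cup\mathcal I_3$.

The rows of (S.4) in $\mathcal I_4$ give $r^{-4}A_j^Tx'=O^*(\epsilon)$. By (S.2), $Kz-c=O^*(\kappa)$. This is an integer vector, so it is zero when $a$ is large.

*Step 4: improving the error.* On $\mathcal I_3$, equation (S.3) reads $d_i't=t'+O^*(\delta)$. Since $z_1=1$ and $z_2=0$, one such $d_i'$ is near $2$ and another is near $1/2$. Subtracting the two equations gives $t,t'=O^*(\delta)$.

Thus $\epsilon=O^*(\delta)$ in all the preceding estimates. On $\{1\}\cup\mathcal I_2$, equation (S.3) now gives $d_i'=1+O^*(\delta/\kappa)$. This proves the assertion about $D'$.

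*Step 5: the first response.* Let $\sigma'$ be the first row of $\Sigma'$, as a column, with its first entry replaced by zero. Then $\|\sigma'\|\le\delta$ and $|b_1'|\le\delta$. Using $\Sigma'y'=b'$ for the second relation,

$$(\Sigma'x')_1=b_1'+\sigma'^Tx(z)+O^*(\delta^2/\kappa),\qquad y_1'=b_1'-\sigma'^Ty+O^*(\delta^2).$$

Also $\alpha_3f_1'=O^*(\kappa\delta)$. The first row of (S.4) becomes

$$-\tfrac12b_1'+\sigma'^T\{x(z)-y\}=O^*(\kappa\delta+\delta^2/\kappa).\qquad∎$$

To pass to larger dimensions, we show that the appended block uses $m_0$ envelope dimensions under every scaling.

**Lemma 2.** *There is $c_2=c_2(m_0)>0$ such that, for every positive diagonal $N$ and every unit vector $\nu$,*

$$\sup_{\lambda>0}|\nu^T(\Psi+\lambda N)^{-1}v|\ge c_2 .$$

*Proof.* Let $S^-$ count sign changes with zeros deleted, and let $S^+$ be the largest count when zeros are assigned signs. A strictly totally positive matrix $B$ satisfies $S^+(Bx)\le S^-(x)$ for $x\ne0$. This is the variation diminishing theorem of Gantmacher and Krein (Pinkus, 2010, Chapter 3). Applied to $B=(v,\Psi)^T$, it shows that

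$$\text{no }x\ne0\text{ has }v^Tx=0\text{ and }x_i(\Psi x)_i\ge0\text{ for all }i. \tag{S.5}$$

Indeed, such an $x$ would have $S^+(Bx)=1+S^+(\Psi x)\ge1+S^-(x)$.

Suppose the supremum tends to zero along a sequence of pairs $(N,\nu)$. Pass to a subsequence along which $\nu\to\bar\nu$ and all ratios of diagonal entries of $N$ converge in $[0,\infty]$. Rescale $N$ so that its smallest entry on the support of $\bar\nu$ equals one.

Let $\mathcal J$ index the entries of $N$ with finite limits, and let $\bar N$ be the limit on $\mathcal J$. Then $\bar\nu_{\mathcal J}\ne0$, and $\bar\nu$ vanishes wherever $\bar N$ does. Block inversion gives

$$\bar\nu_{\mathcal J}^T(\Psi_{\mathcal J\mathcal J}+\lambda\bar N)^{-1}v_{\mathcal J}=0\qquad\text{for all }\lambda>0 .$$

Choose a $\Psi_{\mathcal J\mathcal J}$-orthonormal basis with $\bar Nx_j=\mu_j\Psi_{\mathcal J\mathcal J}x_j$, and extend its vectors by zeros. The last identity becomes

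$$\sum_j\frac{(\bar\nu^Tx_j)(v^Tx_j)}{1+\lambda\mu_j}=0 .$$

If $\mu_j=0$, then $\bar\nu^Tx_j=0$. So for some $\mu>0$, the vector $x=\sum_{\mu_j=\mu}(\bar\nu^Tx_j)x_j$ is nonzero. Linear independence of the functions $1/(1+\lambda\mu)$ gives $v^Tx=0$. But $x_i(\Psi x)_i=\bar N_{ii}x_i^2/\mu\ge0$ on $\mathcal J$, and $x_i=0$ elsewhere. This contradicts (S.5). ∎

**Lemma 3.** *Assume (4.1). Let $\xi^0=(\beta^0,\Sigma^{00})$ be a base point, and let $(\beta',\Sigma')\in\mathcal M_{u_1}$ satisfy $\|\beta'-\beta^0\|\le s\delta$ and $\|\Sigma'-\Sigma^{00}\|\le\delta$, where $\delta\le\kappa^2/2$. Then the system has a solution $z$, and*

$$\beta'_{11}=s\sum_i\Sigma'_{1i}w_i(z)+O^*(s\kappa\delta+s\delta^2/\kappa), \tag{S.6}$$

*where the sum runs over the core.*

*Proof.* For $(p_1,u_1)=(2,3)$ this is Lemma 1. Otherwise, let $\mathcal C$ and $\mathcal Z$ index the core and appended responses, and take $D',\mathcal S$ from (2.1). With $T=\Sigma'D'$, the subspace $\mathcal S$ is invariant under

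$$T(T+\lambda I)^{-1}=\Sigma'(\Sigma'+\lambda D'^{-1})^{-1}.$$

This matrix is bounded, and it changes by $O(\delta)$ when $\Sigma'$ is replaced by $\Sigma^{00}$. Both bounds are uniform in $D'$ and $\lambda>0$, because $\lambda D'^{-1}$ is positive definite. Applying it to the third column of $\beta'/s$ shows that $\mathcal S$ contains a vector

$$\big(0;\ \Psi(\Psi+\lambda D_{\mathcal Z}'^{-1})^{-1}v\big)+O(\delta)$$

for every $\lambda>0$.

By Lemma 2 and separation, the symmetric convex hull of the vectors $\Psi(\Psi+\lambda D_{\mathcal Z}'^{-1})^{-1}v$ contains a ball about zero of fixed radius. Hence $\mathcal S$ contains the columns of a matrix $\binom{G}{I}$ with $G=O(\delta)$.

Put $\pi(x)=x_{\mathcal C}-Gx_{\mathcal Z}$. Then

$$\mathcal U=\pi(\mathcal S)=\{x_{\mathcal C}:x\in\mathcal S,\ x_{\mathcal Z}=0\}$$

has dimension $u_1-m_0=3$. Applying $\pi T$ to $(x;0)$ for $x\in\mathcal U$ shows that $\mathcal U$ is invariant under $(\Sigma'_{\mathcal C\mathcal C}-G\Sigma'_{\mathcal Z\mathcal C})D'_{\mathcal C}$.

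The space $\mathcal U$ also contains the images under $\pi$ of the first two columns of $\beta'/s$. These images differ from the core parts of those columns by $O(\delta^2)$, and $G\Sigma'_{\mathcal Z\mathcal C}=O(\delta^2)$. Lemma 1 now applies and gives (S.6). ∎

### S4. The hard classes and Proposition 2(i)–(ii)

Take an admissible system with exactly one solution $z$, and a vector $h\in\mathbb R^m$ with $\|h\|\le r$. Let $\sigma$ equal $h/(s\sqrt n)$ on $\mathcal I_3$ and zero elsewhere. Let $e_1$ denote the first coordinate vector. Define

$$\Sigma^h=\Sigma^{00}+e_1\sigma^T+\sigma e_1^T,\qquad \beta(\tau)=\beta^0+n^{-1/2}\tau\,e_1e_1^T,\qquad \tau^*=h^T(3z-\mathbf 1).$$

Write $\mathbb P_\tau$ for the law of the data under $(\beta(\tau),\Sigma^h)$, with $\alpha=0$ and $\beta_2=0$. For a given $\tau$, this law can be simulated without knowing $z$.

We now move $(\beta(\tau^*),\Sigma^h)$ slightly so that it lies in the model. On the core, put $D=D(z)$ and

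$$B=\big(b_++2\sigma^Tz\,e_1,\ \ b_--\sigma^T(\mathbf 1-z)\,e_1,\ \ f\big),$$

where the inner products are taken on $\mathcal I_3$. The span of $B$ contains the core parts of the first two columns of $\beta(\tau^*)$. The rows in $\mathcal I_1$ bound the least singular value of $B$ away from zero. Direct calculation on the core gives

$$\Sigma^hDB-B\,\mathrm{diag}(2,\tfrac12,1)=\sigma e_1^TB=O^*(\kappa\|\sigma\|+\|\sigma\|^2)=O^*(s/\sqrt n).$$

Let $P$ project onto $\mathrm{span}(D^{1/2}B)$. Put $Q=I-P$ and $\Sigma_o=D^{1/2}\Sigma^hD^{1/2}$. The last display implies $Q\Sigma_oP=O^*(s/\sqrt n)$. Define $\Sigma^*$ to be

$$D^{-1/2}(P\Sigma_oP+Q\Sigma_oQ)D^{-1/2}$$

on the core and $\Psi$ on the appended block, with zero cross-covariance. Then

$$\xi=(\beta(\tau^*),\Sigma^*)\in\mathcal M_{u_1},\qquad \Sigma^*-\Sigma^h=O^*(s/\sqrt n),\qquad \theta=\tau^*/\sqrt n .$$

Let $\Theta_r$ be the set of all these points, with $\alpha=0$ and $\beta_2=0$. The stated bounds on rank, eigenvalues and scales hold by construction. The Kullback–Leibler divergence between the data law under $\xi$ and $\mathbb P_{\tau^*}$ is $O(n\|\Sigma^*-\Sigma^h\|^2)=O^*(s^2)$. Therefore

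$$\text{these two laws are }o(1)\text{ apart in total variation, uniformly on }\Theta_r. \tag{S.7}$$

Least squares has $nE(\tilde\theta-\theta)^2=\Sigma^*_{11}=1+o(1)$, which proves (i).

For (ii), let $\mu_i$ be the eigenvalues of $\Sigma'^{-1}\tilde\Sigma$. The log-likelihood at $\xi'$ falls short of its unrestricted maximum by $n\mathcal D(\xi')/2$, where

$$\mathcal D(\xi')=\sum_i(\mu_i-1-\log\mu_i)+\|\Sigma'^{-1/2}(\beta'-\tilde\beta)\|^2. \tag{S.8}$$

Suppose the eigenvalues of $\tilde\Sigma$ lie in $[1/4,4]$. Then $\mathcal D(\xi')$ and $\|\xi'-\tilde\xi\|^2$ are within constant factors of each other whenever either is below a small constant.

On the event (S.1), a likelihood estimator satisfies $\mathcal D(\hat\xi)\le\mathcal D(\xi)+2/n=O^*(n^{-1})$. Thus $\hat\xi-\xi=O^*(n^{-1/2})$. Lemma 3 applies with

$$\delta=O^*\{1/(s\sqrt n)\}\le\kappa^2/2 .$$

The solution it produces is $z$, by uniqueness. The remainder in (S.6) is $O^*(s^2/\sqrt n)$. Since $s\sigma^Tw(z)=\theta$,

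$$\hat\theta=s\sum_i\hat\Sigma_{1i}w_i(z)+O^*(s^2/\sqrt n)=\theta+O^*(s/\sqrt n).$$

For large $a$, the error is at most $r^{-1}n^{-1/2}$. After truncation, $\mathcal R_r\le r^{-2}+4ne^{-r}\le r^{-1}$. This proves (ii).

The same calculation applies to the estimator $s\sum_i\tilde\Sigma_{1i}w_i(z)$, and $z$ can be read from the true scales. For $(p_1,u_1)=(2,3)$, Lemma 1 also gives $\hat\Lambda-\Lambda=O^*(\delta/\kappa)=o(1)$. This proves Remark 2.

For Remark 3, note that each point of $\Theta_r$ is within $O^*(s^{-1}n^{-1/2})$ of its base point. Apply Lemma 3 along a smooth model curve through that base point, and let the curve parameter tend to zero. Every $\dot\xi\in\mathrm{span}(H)$ then satisfies $|\dot\beta_{11}|=O^*(s)\|\dot\xi\|$. The entry of $V$ for $\theta$ equals

$$\max\{\dot\beta_{11}^2:\dot\xi\in\mathrm{span}(H),\ \dot\xi^TJ\dot\xi\le1\}=O^*(s^2)\le r^{-2}.\qquad∎$$

### S5. Proof of Proposition 2(iii)

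We use two published results.

* **Valiant and Vazirani (1986).** Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying input of every circuit that has exactly one. Then NP = RP.
* **Goldreich and Levin (1989).** Let $\omega\in\{0,1\}^{n_0}$. Suppose a randomized procedure predicts $x^T\omega\bmod2$, for uniform $x$, with probability at least $1/2+\varrho$. Then in time polynomial in $n_0/\varrho$, using calls to the procedure, one can produce a list containing $\omega$ with probability at least $1/2$.

Suppose that a polynomial-time estimator has $\mathcal R_r\le1-4\eta$ for all large $r$, where $\eta>0$.

Consider estimating $\tau$ from one $N(\tau,1)$ observation. Under the uniform prior on an interval of length $L$, the posterior is a truncated normal, and the Bayes risk tends to one as $L\to\infty$. The Bayes risk is continuous under weak convergence of priors on a fixed compact interval. We can therefore fix a rational $\Delta>0$ and an integer $\ell$ such that the uniform prior on the grid

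$$\tau(U)=\Delta\sum_{j=0}^{\ell-1}2^j\big(U_j-\tfrac13\big),\qquad U\in\{0,1\}^\ell,$$

has Bayes risk at least $1-\eta$. Put $L=2^\ell\Delta$. Truncate $\sqrt n\hat\theta$ to the convex hull of the grid. This does not increase its loss at grid points.

Take a circuit with a unique satisfying input $\omega\in\{0,1\}^{n_0}$. For a binary $\ell\times n_0$ matrix $R$, extend the circuit to compute the bits of $R\omega\bmod2$ in $\ell$ new variables. Convert it to an admissible system, padded to a large, polynomially bounded $r$ that does not depend on $R$.

Let $h$ equal $2^j\Delta/3$ at the variable holding bit $j$, and zero elsewhere. Then $\tau^*=\tau(R\omega)$.

Define a random variable $\Phi(R,U)\in[0,L^2]$ as follows. Simulate data from $\mathbb P_{\tau(U)}$, run the estimator, and return its truncated loss $\{\sqrt n\hat\theta-\tau(U)\}^2$. This takes polynomial time and does not use $\omega$. Rounded normal data can be simulated with total variation error $o(1)$, which we absorb below.

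Let $R$ and $U$ be independent and uniform. The assumed risk bound and (S.7) give

$$E\,\Phi(R,R\omega)\le1-4\eta+o(1).$$

For fixed $R$, the family $\{\mathbb P_\tau\}$ is a normal location experiment. Its sufficient statistic has mean $\tau$ and variance $1/\{(\Sigma^h)^{-1}\}_{11}=1+o(1)$. The Bayes bound therefore gives

$$E\,\Phi(R,U)\ge1-\eta-o(1).$$

For large $r$, the two expectations differ by at least $\eta$.

We pass from $\ell$ bits to one by the standard XOR argument. Since $\sum_\gamma(-1)^{\gamma^T(U+R\omega)}=2^\ell\,1\{U=R\omega\}$,

$$E\,\Phi(R,R\omega)-E\,\Phi(R,U)=\sum_{\gamma\in\{0,1\}^\ell\setminus\{0\}}E\big\{\Phi(R,U)(-1)^{\gamma^TU}(-1)^{(R^T\gamma)^T\omega}\big\}.$$

Some term has absolute value at least $2^{-\ell}\eta$. For that $\gamma$, the vector $R^T\gamma\bmod 2$ is uniform.

Given $x$, draw $R$ uniformly subject to $R^T\gamma=x$, and draw $U$. Output a random sign with conditional mean $\pm\Phi(R,U)(-1)^{\gamma^TU}/L^2$. For one choice of $\pm$, this sign has correlation at least $2^{-\ell}\eta/L^2$ with $(-1)^{x^T\omega}$. That is a positive constant.

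Run the Goldreich–Levin algorithm for every $\gamma\neq0$ and both signs, and test each listed input on the circuit. This finds $\omega$ in polynomial time with probability at least $1/2$. Hence NP = RP. ∎

### S6. Proof of Proposition 3

Convert an arbitrary circuit into an admissible system and form its base point $\xi^0$. This point is rational and computable in polynomial time.

If the circuit is satisfiable, then $\xi^0\in\mathcal M_{u_1}$ by S2. If it is not, Lemma 3 with $\delta=\kappa^2/2$ shows that $\mathrm{dist}(\xi^0,\mathcal M_{u_1})\ge s^6$. This proves (i) with $c_1=6a$.

For (ii), take $\tilde\xi=\xi^0$ in (S.8). The infimum of $\mathcal D$ over the model is zero in the first case and at least a constant times $r^{-2c_1}$ in the second. The unrestricted maximum is explicit, so an approximation to within $r^{-3c_1}$ separates the cases.

For (iii), simulate data from $\xi^0$ and run the test. This decides satisfiability in randomized polynomial time with bounded error. Thus NP ⊆ BPP, which implies NP = RP. ∎
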